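\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\D{\mathbb{D}}
\def\e{\varepsilon}
\def\Ca{\mathcal{C}}
\def\db{\bar\partial}
\newcommand\ex[1]{\langle #1\rangle}
\newcommand\co[1]{\mathopen{\rangle}#1\mathclose{\langle}}
\newcommand\tn[1]{|\!|\!|#1|\!|\!|}

\title{\bf Strict localization of eigenspaces\\ from localization of eigenvalues}
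\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a bounded open set $U\subset\C$ contain $k$ eigenvalues of a matrix $A$, counted with multiplicity. Suppose that no complex matrix at distance less than $\e$ from $A$, in an induced operator norm, has an eigenvalue on $\partial U$. We construct two explicit cones, meeting only at the origin, which contain the two spectral subspaces of every matrix at distance less than $\e/(10\sqrt k)$ from $A$. Nothing is assumed about normality, Jordan structure or the shape of $U$. The factor $\sqrt k$ is necessary. In the spectral norm the worst-case factor is asymptotically between $1.976\sqrt k$ and $2\sqrt k$, and the cones can be taken quadratic. If $U$ is simply connected and contains a single eigenvalue, with Jordan blocks of size at most $k$, the worst-case factor in the spectral norm has a different growth exponent. It is the Carleson--Jones exponent from the coefficient problem for bounded univalent functions.

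\bigskip
\noindent{\bf Key words and phrases:} eigenspaces, cone condition, pseudospectrum, Jordan block, Cauchy transform, univalent functions.\\[0.2em]
{\bf Mathematics Subject Classification:} 65F15, 47A55, 30C50.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a rigorous computation a matrix is usually known only up to an error, so one has to enclose the spectral data of all matrices in a ball. For eigenvalues this is well understood. Gerschgorin discs give a cheap enclosure, and the pseudospectrum gives the exact one \cite{TE}. Neither says where the eigenvectors and eigenspaces are.

Struski and Tabor \cite{ST} proposed to enclose them in cones defined by two semi-norms. Their algorithm excludes Jordan blocks. With Zgliczy\'nski \cite{STZ} they treated multidimensional eigenspaces and showed that the method applies whenever a Gerschgorin disc is isolated. Their cone condition separates the eigenvalues of a shifted matrix by modulus, so it needs a circle between the two parts of the spectrum. Other verification methods are based on fixed point theorems \cite{CL,Ru}.

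Classical perturbation theory does not need a circle, but it assumes that the matrix is Hermitian \cite{DK} or that the error is smaller than Stewart's separation \cite{St}. The separation can be exponentially smaller than the error needed to make eigenvalues collide \cite{De,Va}; see Example~\ref{ex:jordan}. The spectral subspaces are known to vary analytically until a collision occurs \cite{AB,KK}, but this does not enclose them. If a circle splits the pseudospectrum in the spectral norm, the Kalman--Yakubovich--Popov lemma \cite{Ra} gives a quadratic cone for the whole ball. Circles are known to be exceptional in the related problem of Wiener--Hopf factorization \cite{Ma}.

We study the general question. \emph{If a group of $k$ eigenvalues is isolated for all errors smaller than $\e$, for which errors can its spectral subspace be enclosed apart from the complementary one?} We call the ratio of the two error bounds the \emph{loss}, and we prove the following.
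\begin{itemize}
\item In every induced norm the loss is at most $10\sqrt k$, whatever the size of the matrix (Theorem~\ref{th:main}).
\item This order is attained in every $p$-norm. In the spectral norm the largest loss lies between $(1.976-o(1))\sqrt k$ and $(2+o(1))\sqrt k$ (Theorem~\ref{th:sharp}).
\item For one eigenvalue isolated by a simply connected domain, with Jordan blocks of size at most $k$, the largest loss in the spectral norm has growth exponent $\gamma$, the Carleson--Jones constant (Theorem~\ref{th:jordan}). It is known that $0.23<\gamma\le0.46$.
\end{itemize}
The lower bounds apply to enclosures of any shape, because in our examples the subspaces themselves meet.

Several tools are borrowed. Writing spectral projections as area integrals goes back to Dyn'kin \cite{Dy}. The square root comes from a length--area argument of the kind Littlewood used for rational functions \cite{Lit}. The examples rely on the correspondence between spectral subspaces and factorization of transfer functions due to Bart, Gohberg and Kaashoek \cite{BGK}. The upper bound for Jordan blocks is akin to the estimates of Faber polynomials in \cite{KP}.

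The next subsection describes the cones. Section~2 defines localization and loss. Section~3 reduces localization to a bound for the Cauchy transform and proves the estimates we need. Section~4 contains the three theorems. Section~5 applies them to dominating maps, perturbation series, spectral projections and interval matrices.

\subsection{Basic Construction}

Fix a norm $\|\cdot\|$ on $\C^n$ and give matrices the induced operator norm. For $A\in M_n(\C)$ and $\e>0$ put
\[
R(z):=(z-A)^{-1},\qquad s(z):=\frac1\e\min_{\|x\|=1}\|(z-A)x\|.
\]
The function $s$ is Lipschitz, and $s=1/(\e\|R\|)$ outside the spectrum. The number $\e s(z)$ is the least norm of a complex matrix $E$ for which $z$ is an eigenvalue of $A+E$. Integrals over subsets of $\C$ are taken with respect to area.

A bounded open set $U$ containing an eigenvalue of $A$ is called \emph{$\e$-isolating} if no matrix $A+E$ with $\|E\|<\e$ has an eigenvalue on $\partial U$. Equivalently, $s\ge1$ on $\partial U$. For such $E$ we have
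\[
\C^n=V(E)\oplus W(E),
\]
where $V(E)$ and $W(E)$ are the sums of the generalized eigenspaces of $A+E$ for the eigenvalues inside and outside $U$. The projection $P(E)$ onto $V(E)$ along $W(E)$ is holomorphic in $E$, so its rank is constant. We write $P:=P(0)$.

The \emph{degree} of $U$ is the number of zeros in $U$ of the minimal polynomial of $A$, counted with multiplicity. It does not exceed $\dim V(0)$.

\begin{construction}\label{con}
Let $U$ be $\e$-isolating, of degree at most $k$.
\begin{enumerate}
\item Take the set $S:=\{z\in U:\ \frac12<s(z)<1\}$.
\item Define the norm $N(x):=\big(\int_S\|R(z)x\|^4\big)^{1/4}$.
\item Put $\ex{x}:=N(Px)$ and $\co{x}:=N(x-Px)$.
\end{enumerate}
If $\|E\|<\e/(10\sqrt k)$, then $\co{x}<\ex{x}$ for all nonzero $x\in V(E)$, and $\co{x}>\ex{x}$ for all nonzero $x\in W(E)$.
\end{construction}

This is proved in Theorem~\ref{th:main}, which also shows that the cones shrink linearly with $\|E\|$.

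\begin{remark}
The width of the cones is measured in the norm $N$, which is adapted to $A$. When $A$ is far from normal, they can be wide in the original norm. We do not discuss a floating point implementation.
\end{remark}

\section{Cones and Loss}

Following \cite{ST}, a \emph{cone-space} is a space with a contracting semi-norm $\co{\cdot}$ and an expanding semi-norm $\ex{\cdot}$ such that $\tn{x}:=\max(\co{x},\ex{x})$ is a norm. Its expanding cone is $\{\co{x}\le\ex{x}\}$, and its contracting cone is $\{\co{x}\ge\ex{x}\}$. From now on $U$ denotes an $\e$-isolating set for $A$.

\begin{definition}\label{def:loc}
Let $\kappa\ge1$ and let $N$ be a norm on $\C^n$. Put $\ex{x}:=N(Px)$ and $\co{x}:=N(x-Px)$. We say that $U$ is \emph{$\kappa$-localized by $N$} if, whenever $\theta:=\kappa\|E\|/\e<1$,
\begin{equation}\label{eq:loc}
\co{x}\le\frac{\theta}{1-\theta}\,\ex{x}\quad\text{for }x\in V(E),\qquad
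\ex{x}\le\frac{\theta}{1-\theta}\,\co{x}\quad\text{for }x\in W(E).
\end{equation}
\end{definition}

If $N$ is Euclidean, that is, comes from an inner product, then these cones are quadratic. The next definition does not refer to any particular kind of enclosure.

\begin{definition}
Let $\delta_*$ be the supremum of those $\delta\in(0,\e]$ for which
\[
V(E)\cap W(F)=\{0\}\qquad\text{whenever }\|E\|,\|F\|<\delta.
\]
The \emph{loss} of $(A,U,\e)$ is $\e/\delta_*$. By $L(k)$ we denote the supremum of the loss in the spectral norm, over matrices of all sizes, all $\e$, and all $\e$-isolating sets of degree at most $k$.
\end{definition}

\begin{observation}\label{ob}
If $U$ is $\kappa$-localized, then the loss is at most $2\kappa$.
\end{observation}
\begin{proof}
For errors smaller than $\e/(2\kappa)$ the factor in \eqref{eq:loc} is less than $1$. A vector in $V(E)\cap W(F)$ then has $\co{x}=\ex{x}=0$.
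\end{proof}

For a single eigenvector the spectral norm gives the best possible answer.

\begin{proposition}\label{pr:simple}
If the norm is Euclidean and $\dim V(0)=1$, then the loss equals $1$.
\end{proposition}
\begin{proof}
Suppose that $\|E\|,\|F\|<\e$ and that $x\in V(E)\cap W(F)$ is a unit vector. There are $\lambda,\lambda'\in U$ and a unit vector $y$ with
\[
(A+E)x=\lambda x,\qquad y^*(A+F)=\lambda'y^*,\qquad y^*x=0.
\]
Hence $y^*Ex=-y^*Ax=y^*Fx$. Parrott's theorem \cite{Pa} says that one prescribed row and one prescribed column, which agree in their common entry, can be completed to a matrix whose norm is the larger of their norms. So there is $G$ with $\|G\|<\e$, $Gx=Ex$ and $y^*G=y^*F$. The matrix $A+G$ has exactly one eigenvalue in $U$, and it is simple. Its right and left eigenvectors are $x$ and $y$, which contradicts $y^*x=0$.
\end{proof}

This fails already for two eigenvalues; see Example~\ref{ex:two}.

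\section{Resolvent Norms}

In this section we build localizing norms from integrals of the resolvent. For a bounded measurable function $h$ with compact support, its Cauchy transform is
\[
\Ca h(z):=\frac1\pi\int_{\zeta\in\C}\frac{h(\zeta)}{z-\zeta}.
\]
It is the only continuous function which vanishes at infinity and satisfies $\db\,\Ca h=h$ in the sense of distributions.

\begin{definition}
Let $0<\tau<1$. A \emph{$\tau$-cutoff} is a compactly supported Lipschitz function $\chi\colon\C\to[0,1]$ which agrees with the indicator of $U$ on the set $\{s<\tau\}$. We associate with it
\[
S:=\{0<\chi<1\},\qquad \mu:=|\db\chi|/s\quad\text{on }S.
\]
\end{definition}

The set $S$ is open, bounded and nonempty. We have $s\ge\tau$ on $S$, and $\db\chi=0$ almost everywhere outside $S$. The function $\mu$ is bounded and does not vanish almost everywhere. Functions on $S$ are extended by zero.

\begin{lemma}\label{lem:split}
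Let $\chi$ be a $\tau$-cutoff, let $\|E\|<\tau\e$ and put $R_E(z):=(z-A-E)^{-1}$. For every $x\in\C^n$ we have, outside the spectrum of $A+E$,
\[
R_EP(E)x=\chi R_Ex-\Ca(\db\chi\cdot R_Ex).
\]
\end{lemma}
\begin{proof}
The eigenvalues of $A+E$ lie in the open set $\{s<\tau\}$. There $\chi$ is locally constant and equal to the indicator of $U$. If $x\in W(E)$, then $\chi R_Ex$ extends to a Lipschitz function vanishing at infinity. If $x\in V(E)$, the same is true of $(\chi-1)R_Ex$. In both cases the $\db$-derivative of this function is $\db\chi\cdot R_Ex$, so the function equals $\Ca(\db\chi\cdot R_Ex)$. This proves the formula on $W(E)$ and on $V(E)$.
\end{proof}

The operation on the right-hand side does not depend on $E$. This is what allows one cone to serve all perturbations.

\begin{proposition}\label{pr:red}
Let $\chi$ be a $\tau$-cutoff and $1\le p<\infty$. Let $\omega\ge0$ be a bounded weight on $S$ which does not vanish almost everywhere. For bounded measurable $f\colon S\to\C^n$ put $|f|_*:=(\int_S\|f\|^p\omega)^{1/p}$. Assume that, for all such functions $f$ and $h$,
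\begin{equation}\label{eq:H}
\|h\|\le\mu\|f\|\ \text{ a.e.}\quad\Longrightarrow\quad|\Ca h|_*\le K|f|_*.
\end{equation}
Then $U$ is $(K+1/\tau)$-localized by $N(x):=|R(\cdot)x|_*$.
\end{proposition}
\begin{proof}
Since $R(z)$ is invertible on $S$, the function $N$ is a norm. Let $q:=\|E\|/\e$ and $\theta:=(K+1/\tau)q<1$. Then $q<\tau$, so Lemma~\ref{lem:split} applies to $E$ and to $0$.

For functions on $S$ define $\Pi f:=\chi f-\Ca(\db\chi\cdot f)$. Given $x$, put $u:=R_Ex$ and $f:=REu$. Then
\[
Rx=u-f,\qquad \Pi(Rx)=RPx,\qquad \Pi u=R_EP(E)x.
\]
On $S$ we have $\|f\|\le(q/s)\|u\|$. Hence $\|f\|\le(q/\tau)\|u\|$ and $\|\db\chi\cdot f\|\le q\mu\|u\|$. By \eqref{eq:H},
\[
|\Pi f|_*\le\theta|u|_*,\qquad |f-\Pi f|_*\le\theta|u|_*.
\]

If $x\in V(E)$, then $\Pi u=u$, and so
\[
RPx=u-\Pi f,\qquad R(x-Px)=-(f-\Pi f).
\]
Thus $\ex{x}\ge(1-\theta)|u|_*$ and $\co{x}\le\theta|u|_*$. If $x\in W(E)$, then $\Pi u=0$, and so
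\[
RPx=-\Pi f,\qquad R(x-Px)=u-(f-\Pi f).
\]
Thus $\ex{x}\le\theta|u|_*$ and $\co{x}\ge(1-\theta)|u|_*$.
\end{proof}

The boundary of $U$ may be arbitrarily long compared with $\e$. Nevertheless there is a cutoff for which $\int\mu^2$ is controlled by the degree alone.

\begin{lemma}\label{lem:energy}
Let $U$ have degree at most $k$, and let $0<\tau<1$. There is a $\tau$-cutoff with $S=\{z\in U:\tau<s(z)<1\}$ and
\[
\int_S\mu^2\le\frac{\pi k}{1-\tau^2}.
\]
\end{lemma}
\begin{proof}
Let $\Omega:=\{z\in U:s(z)<1\}$. Put $\chi:=\min\{1,(1-s^2)/(1-\tau^2)\}$ on $\Omega$ and $\chi:=0$ elsewhere. Since $s=1$ on $\partial\Omega$, this is a $\tau$-cutoff. Almost everywhere on $S$,
\[
\nabla\chi=-\frac{2s\nabla s}{1-\tau^2},\qquad\mu=\frac{|\nabla\chi|}{2s}=\frac{|\nabla s|}{1-\tau^2}.
\]

Let $m_A$ be the minimal polynomial of $A$. Then $m_AR$ is a matrix polynomial which vanishes nowhere. Therefore $v:=\log\|m_AR\|$ is subharmonic and locally Lipschitz on $\C$. As $\chi\ge0$, we get $\int\nabla\chi\cdot\nabla v\le0$. Moreover $\int\nabla\chi\cdot\nabla\log|z-\lambda|=-2\pi\chi(\lambda)$ for every $\lambda$. Since $-\log s=v-\log|m_A|+\log\e$, it follows that
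\[
\frac{2}{1-\tau^2}\int_S|\nabla s|^2=\int\nabla\chi\cdot\nabla(-\log s)\le2\pi\sum_{m_A(\lambda)=0}\chi(\lambda)\le2\pi k,
\]
where zeros are counted with multiplicity. This is the required inequality.
\end{proof}

For Euclidean norms we use a Carleman--H\"ormander inequality \cite{Ho}. With the normalization below it is essentially B\"ar's bound for the Dirac operator on the sphere \cite{Ba}. We include the proof.

\begin{lemma}\label{lem:carl}
Let $\nu$ be a bounded probability density on $\C$ with compact support, and put $\Phi:=2\log|\cdot|*\nu$. For every bounded measurable $h\colon\C\to\C$ with compact support,
\[
\pi\int|\Ca h|^2\,\nu e^{\Phi}\le\int|h|^2e^{\Phi}.
\]
\end{lemma}
\begin{proof}
Under mollification of $h$ and $\nu$, the functions $\Ca h$ and $\Phi$ converge locally uniformly. So we may assume that $h$ and $\nu$ are smooth. We have $\partial\db\Phi=\pi\nu$. For a compactly supported Lipschitz function $v$, integration by parts gives
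\[
\int|\db v|^2e^{\Phi}=\int|\partial v+v\,\partial\Phi|^2e^{\Phi}+\pi\int|v|^2\nu e^{\Phi}.
\]
Take $v=\eta_j\Ca h$, where $\eta_j$ equals $1$ for $|z|\le j$, vanishes for $|z|\ge j^2$, and is linear in $\log|z|$ in between. For large $j$ the left-hand side equals
\[
\int|h|^2e^{\Phi}+\int|\db\eta_j|^2\,|\Ca h|^2e^{\Phi}.
\]
At infinity $\Ca h=O(1/|z|)$ and $e^{\Phi}=O(|z|^2)$, while $\int|\nabla\eta_j|^2=2\pi/\log j$. So the second integral tends to zero.
\end{proof}

\section{The Main Results}

We first prove the localization theorem. Then we show that it is sharp, and finally we treat a single multiple eigenvalue.

\begin{theorem}\label{th:main}
Let $A\in M_n(\C)$, and let $U$ be an $\e$-isolating set of degree at most $k$.
\begin{enumerate}
\item[i)] For every norm on $\C^n$, the set $U$ is $5\sqrt k$-localized by the norm $N$ of Construction~\ref{con}. In particular, the loss is at most $10\sqrt k$.
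\item[ii)] If the norm on $\C^n$ is Euclidean, then $U$ is $(1+k^{1/3})^{3/2}$-localized by a Euclidean norm. In particular,
\[
L(k)\le2\,(1+k^{1/3})^{3/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We apply Proposition~\ref{pr:red} to the cutoff from Lemma~\ref{lem:energy}. The bounds on the loss then follow from Observation~\ref{ob}.

i) Take $\tau=1/2$, $p=4$ and $\omega=1$. The Hardy--Littlewood--Sobolev inequality in the plane, with Lieb's constant \cite{Li}, states that
\[
\big\||z|^{-1}*g\big\|_{L^4}\le2\sqrt\pi\,\|g\|_{L^{4/3}}.
\]
We use it for $g=\mu\|f\|$. By H\"older's inequality $\|g\|_{L^{4/3}}\le\|\mu\|_{L^2}|f|_*$. So \eqref{eq:H} holds with $K=2\|\mu\|_{L^2}/\sqrt\pi\le4\sqrt{k/3}$. Thus $K+2\le5\sqrt k$, and Definition~\ref{def:loc} only becomes weaker when $\kappa$ increases.

ii) Take $\nu:=\mu^2/\int\mu^2$, $p=2$ and $\omega:=\nu e^{\Phi}$. The resulting norm $N$ is Euclidean. Let $\|h\|\le\mu\|f\|$. Applying Lemma~\ref{lem:carl} to the coordinates of $h$ in an orthonormal basis, we obtain
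\[
|\Ca h|_*^2\le\frac1\pi\int_S\mu^2\|f\|^2e^{\Phi}=\frac1\pi\Big(\int_S\mu^2\Big)|f|_*^2\le\frac{k}{1-\tau^2}\,|f|_*^2.
\]
For $\tau=(1+k^{1/3})^{-1/2}$ we have $\sqrt{k/(1-\tau^2)}+1/\tau=(1+k^{1/3})^{3/2}$.
\end{proof}

All our lower bounds come from one construction. It starts from a scalar function which is small on $\partial U$ but has a large total residue in $U$. Put
\[
Z(z):=\begin{bmatrix}-1\\ z\end{bmatrix}\begin{bmatrix}z&1\end{bmatrix}=\begin{bmatrix}-z&-1\\ z^2&z\end{bmatrix}.
\]
Then $\|Z(z)\|_2=1+|z|^2$. For $|z|\le1$ we also have $\|Z(z)\|_p\le2$ for every $p\in[1,\infty]$.

\begin{lemma}\label{lem:real}
Let $p\in[1,\infty]$, and let $U$ be a finite union of bounded Jordan domains with disjoint closures. Let $f$ be meromorphic near $\overline U$, with $|f|\,\|Z\|_p<1$ on $\partial U$. Assume that the sum $\rho$ of the residues of $f$ in $U$ satisfies $2|\rho|>1$. Then there are matrices $A$, $E$ and a number $\e>0$ such that, in the $p$-norm, $U$ is $\e$-isolating for $A$ and
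\[
\|E\|=\frac{\e}{2|\rho|},\qquad V(E)\cap W(-E)\ne\{0\}.
\]
Thus the loss is at least $2|\rho|$. The eigenvalues of $A$ in $U$ are the poles of $f$ in $U$. Each has one Jordan block, whose size is the order of the pole. If $f$ is rational and $f=O(z^{-5})$ at infinity, then $A$ can be taken of size $\deg f+4$.
\end{lemma}
\begin{proof}
Fix $a\notin\overline U$. We first reduce to the rational case. Write $(z-a)^5f$ as the sum of its principal parts in $U$ and a function holomorphic near $\overline U$. By Runge's theorem, the latter can be approximated on $\overline U$ by polynomials in $1/(z-a)$. After division by $(z-a)^5$ we get a rational function which is $O(z^{-5})$, has the same principal parts in $U$ as $f$, and still satisfies the strict inequality on $\partial U$. We replace $f$ by this function.

Let $A_0$ be the companion matrix of the denominator of $f$, written in lowest terms. It has one Jordan block for each pole. Choose a column $b$ and a row $c$ with
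\[
c(z-A_0)^{-1}b=(z-a)^2f(z).
\]
The right-hand side is $O(z^{-3})$, so $cb=cA_0b=0$. Hence $cA_0^j(z-A_0)^{-1}b=z^j(z-a)^2f(z)$ for $j=0,1,2$. For $t>0$ define
\[
B_0:=\begin{bmatrix}A_0b&b\end{bmatrix},\qquad
C_0:=\begin{bmatrix}-c\\ cA_0\end{bmatrix},\qquad
A:=\begin{bmatrix}aI_2&tC_0&0\\0&A_0&tB_0\\0&0&aI_2\end{bmatrix},\qquad\e:=t^{-2}.
\]
Let $\pi_1$ be the projection onto the first block, and $\iota_3$ the inclusion of the third. Then
\[
\e\,\pi_1R(z)\iota_3=(z-a)^{-2}C_0(z-A_0)^{-1}B_0=f(z)Z(z).
\]
All other blocks of $\e R(z)$ are $O(1/t)$ on $\partial U$. We fix $t$ so large that $U$ is $\e$-isolating, and we put
\[
E:=-\frac{\e}{2\rho}\,\iota_3\pi_1.
\]

A rational function which vanishes at infinity has a unique decomposition $g=g_1-g_2$, where $g_1$ has poles only in $U$, $g_2$ has no poles in $U$, and both vanish at infinity. Decompose in this way $f=f_1-f_2$ and $f\cdot(-1,z)^T=u_1-u_2$. Since $f_1=\rho/z+O(z^{-2})$, we have
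\[
u_1=(-f_1,\ zf_1-\rho)^T.
\]
So $(z,1)u_1=-\rho$. Also $(z,1)(u_1-u_2)=0$, whence $(z,1)(u_1+u_2)=-2\rho$. Consequently the function
\[
y:=-\frac{\e}{2\rho}\,R\,\iota_3(u_1+u_2)
\]
satisfies $\pi_1y=-\frac1{2\rho}fZ(u_1+u_2)=u_1-u_2$.

Decompose $y=y_1-y_2$. By uniqueness $\pi_1y_j=u_j$, and the definition of $y$ becomes $(z-A)(y_1-y_2)=E(y_1+y_2)$. In other words,
\[
(z-A-E)\,y_1(z)=(z-A+E)\,y_2(z).
\]
The two sides have no common poles and are bounded at infinity, so they equal a constant vector $x$. We have $x\ne0$ because $u_1\ne0$. The function $(z-A-E)^{-1}x=y_1$ has poles only in $U$, so $x\in V(E)$. The function $(z-A+E)^{-1}x=y_2$ has no poles in $U$, so $x\in W(-E)$.
\end{proof}

\begin{theorem}\label{th:sharp}
\leavevmode
\begin{enumerate}
\item[i)] Let $p\in[1,\infty]$ and $k=m^2$ with an integer $m\ge7$. There are a matrix of size $5k+4$ and an isolating set containing $k$ simple eigenvalues for which the loss in the $p$-norm exceeds $\sqrt k/7$.
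\item[ii)] In the spectral norm,
\[
1.976<\liminf_{k\to\infty}\frac{L(k)}{\sqrt k}\le\limsup_{k\to\infty}\frac{L(k)}{\sqrt k}\le2.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
i) Divide the square $[-\frac12,\frac12]^2$ into $k$ equal squares with centres $z_j$. Let $U$ be the union of the discs $|z-z_j|<1/(6m)$, and put
\[
f(z):=\frac29\sum_{j=1}^kg\big(3m(z-z_j)\big),\qquad g(w):=\frac1{w(1-w^4)}.
\]
Then $f$ has degree $5k$ and is $O(z^{-5})$. Its poles in $U$ are the points $z_j$, and $\rho=2m/27$.

Let $z\in\partial U$. One of the arguments $w=3m(z-z_j)$ has $|w|=1/2$, and there $|g|\le32/15$. The other centres lie on square rings numbered $l=1,2,\dots$. The $l$-th ring has at most $8l$ centres, and for these $|w|\ge5l/2$ and $|g|\le1/(95\,l^5)$. Since
\[
\frac{32}{15}+\frac8{95}\sum_{l\ge1}l^{-4}<\frac94,
\]
we get $|f|<1/2$ on $\partial U$. The set $U$ lies in the unit disc, so Lemma~\ref{lem:real} applies. The loss is at least $4m/27>\sqrt k/7$.

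ii) The upper bound follows from Theorem~\ref{th:main}. For the lower bound we use a honeycomb. The map $w\mapsto\int_0^w(1-\zeta^6)^{-1/3}d\zeta$ has derivative $1$ at the origin, and it sends the unit disc $\D$ conformally onto a regular hexagon $H$ of area
\[
|H|=\frac{3\sqrt3}{2}\left(\frac{\Gamma(1/6)\,\Gamma(2/3)}{6\,\Gamma(5/6)}\right)^2=3.2179\ldots
\]
Fix $\eta\in(0,1)$. Since $\int_\C(1+|z|^2)^{-2}=\pi$, there are finitely many disjoint open squares $Q_i$ with
\[
I:=\sum_i\frac{|Q_i|}{M_i^2}>\pi-\eta,\qquad\text{where } M_i:=\sup_{Q_i}(1+|z|^2).
\]
For each $i$, tile the plane by translates of $tM_iH$ and keep the cells contained in $Q_i$. As $t\to0$, the total number of cells is $(I+o(1))/(|H|t^2)$. So for large $k$ we can select exactly $k$ cells, with $t=(1-o(1))\sqrt{I/(|H|k)}$.

On a selected cell in $Q_i$, let $\psi$ be the conformal map onto $\D$ which vanishes at the centre and has derivative $1/(tM_i)$ there. On this cell put $f:=(1-\eta)^2/(M_i\psi)$. Let $U$ be the union of the $k$ sets $\{|\psi|<1-\eta\}$. Then $|f|(1+|z|^2)\le1-\eta$ on $\partial U$, and each of the $k$ residues equals $(1-\eta)^2t$. By Lemma~\ref{lem:real},
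\[
L(k)\ge2(1-\eta)^2kt=(2-o(1))(1-\eta)^2\sqrt{Ik/|H|}.
\]
Letting $\eta\to0$ gives the lower bound $2\sqrt{\pi/|H|}=1.9761\ldots$.
\end{proof}

We do not know the exact asymptotic constant.

\begin{example}\label{ex:two}
Let $0<r<1$, and let $U$ be the union of the discs $|z-i|<r|z+i|$ and $|z+i|<r|z-i|$. On $\partial U$ we have $(1+|z|^2)/|1+z^2|=(1+r^2)/(2r)$. Take $f=c/(1+z^2)$ near the first disc and $f=-c/(1+z^2)$ near the second, with $\frac12<c<2r/(1+r^2)$. Then $|\rho|=c$. So with two simple eigenvalues the loss in the spectral norm can exceed any number less than $2$.
\end{example}

We turn to Jordan blocks. Consider all univalent maps $\varphi\colon\D\to\D$ of the form $\varphi(w)=\sum_{j\ge1}a_jw^j$, and put
\[
b_k:=\sup_\varphi|a_k|,\qquad \ell_k:=\sup_\varphi\ \operatorname{length}\varphi\big(\{|w|=1-1/k\}\big).
\]
Carleson and Jones \cite{CJ} proved that these quantities define the same exponent,
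\begin{equation}\label{eq:CJ}
\gamma:=\limsup_{k\to\infty}\frac{\log(kb_k)}{\log k}=\limsup_{k\to\infty}\frac{\log\ell_k}{\log k},
\end{equation}
and conjectured that $\gamma=1/4$. It is known that $0.23<\gamma\le0.46$ \cite{Be,HS}.

Define $L_J(k)$ like $L(k)$, but allow only simply connected domains $U$ which contain exactly one point of the spectrum of $A$. The degree is then the size of the largest Jordan block of this eigenvalue.

\begin{theorem}\label{th:jordan}
Let $U$ be a simply connected $\e$-isolating domain containing exactly one point of the spectrum of $A$, whose Jordan blocks have size at most $k$. For every norm on $\C^n$, the domain $U$ is $\kappa$-localized with
\[
\kappa=10+2\,\ell_{8k}\log(16k).
\]
The localizing norm is Euclidean if the given norm is. Moreover
\[
kb_k\le L_J(k)\le20+4\,\ell_{8k}\log(16k),\qquad\text{and so}\qquad\limsup_{k\to\infty}\frac{\log L_J(k)}{\log k}=\gamma.
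\]
\end{theorem}
\begin{proof}
Let $\lambda$ be the eigenvalue in $U$. Let $\varphi\colon\D\to U$ be conformal with $\varphi(0)=\lambda$, and put $\psi:=\varphi^{-1}$. The function $\psi^kR$ is holomorphic in $U$. By the maximum principle its norm is at most $1/\e$, that is, $s\ge|\psi|^k$ in $U$.

Put $r_j:=1-1/(2^jk)$ for $j=1,2,3$. Let $\chi$ equal $1$ where $|\psi|\le r_1$, vanish where $|\psi|\ge r_2$ and outside $U$, and be linear in $|\psi|$ in between. Since $r_1^k\ge1/2$, this is a $\frac12$-cutoff. We have
\[
S=\{r_1<|\psi|<r_2\},\qquad\mu\le4k|\psi'|.
\]
Take $p=2$ and $\omega=\mu$. By Schur's test, \eqref{eq:H} holds with
\[
K:=\sup_{z\in S}\frac1\pi\int_{\zeta\in S}\frac{\mu(\zeta)}{|z-\zeta|}.
\]

To estimate $K$, fix $z\in S$. Let $z^*$ be a nearest point of $\partial U$, and put $d:=|z-z^*|$. If $\zeta\in S$ and $|\zeta-z|<d/2$, the Schwarz--Pick lemma gives
\[
|\psi'(\zeta)|\le\frac{1-|\psi(\zeta)|^2}{\operatorname{dist}(\zeta,\partial U)}\le\frac{2}{kd}.
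\]
So $\mu\le8/d$ at these points, and they contribute at most $8$. The other points satisfy $|\zeta-z^*|\le3|\zeta-z|$. After the substitution $\zeta=\varphi(w)$, their contribution is at most
\begin{equation}\label{eq:far}
\frac{12k}{\pi}\int_{r_1<|w|<r_2}|F'(w)|,\qquad\text{where } F:=\log\frac{\varphi-z^*}{\lambda-z^*},\quad F(0)=0.
\end{equation}

The function $F$ is univalent in $\D$. Koebe's one-quarter theorem gives $|F'(w)|\le4/(1-|w|^2)$, so $|F|<2\log(16k)$ for $|w|\le r_3$. Thus $F(r_3w)/(2\log(16k))$ is a univalent map of $\D$ into $\D$ which fixes the origin. We have $r_2/r_3\le r_3=1-1/(8k)$, and the length of the image of a circle increases with its radius. Therefore $F$ maps every circle $|w|=r\le r_2$ to a curve of length at most $2\ell_{8k}\log(16k)$.

The annulus in \eqref{eq:far} has width $1/(4k)$. Hence
\[
K\le8+\frac6\pi\,\ell_{8k}\log(16k).
\]
Proposition~\ref{pr:red} and Observation~\ref{ob} give the localization and the upper bound for $L_J(k)$.

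For the lower bound, let $\varphi(w)=\sum_{j\ge1}a_jw^j$ be a univalent map of $\D$ into $\D$, and let $0<r<1$. Put $U:=\varphi(r\D)$ and $f:=\frac12(r/\varphi^{-1})^k$. On $\partial U$ we have $|f|(1+|z|^2)<1$. The only pole of $f$ has order $k$, and its residue is
\[
\rho=\frac{r^k}{2}\cdot\frac1{2\pi i}\oint_{|w|=r}\frac{\varphi'(w)}{w^k}\,dw=\frac{ka_kr^k}{2}.
\]
If $k|a_k|r^k>1$, Lemma~\ref{lem:real} gives a matrix with a single Jordan block of size $k$ in $U$ and with loss at least $k|a_k|r^k$. Otherwise the bound $L_J(k)\ge k|a_k|r^k$ is trivial. Letting $r\to1$ and taking the supremum over $\varphi$, we get $L_J(k)\ge kb_k$. The last assertion follows from \eqref{eq:CJ}.
\end{proof}

\section{Applications}

We begin by relating our cones to the cone condition of \cite{ST}. For an operator $T$ on a cone-space, $\co{T}$ is the least constant such that $\tn{Tx}\le\co{T}\,\tn{x}$ whenever $Tx$ lies in the contracting cone. Likewise $\ex{T}$ is the greatest constant such that $\tn{Tx}\ge\ex{T}\,\tn{x}$ on the expanding cone. The operator is \emph{dominating} if $\co{T}<\ex{T}$. This condition holds throughout our range of errors once the shift of the matrix is replaced by a rational function.

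\begin{corollary}
Let $U$ be $\kappa$-localized, and let $\delta<\e/(2\kappa)$. There is a rational function $g$ such that $g(A+E)$ is dominating, in the cone-space of Definition~\ref{def:loc}, for all $\|E\|\le\delta$.
\end{corollary}
\begin{proof}
For these $E$, the inequalities \eqref{eq:loc} hold with a common factor $r<1$. The spectra of the matrices $A+E$ lie in the compact set $\{s\le\delta/\e\}$, near which the indicator of $U$ is holomorphic. Given $\eta>0$, Runge's theorem and the Cauchy formula provide a rational $g$ such that $T:=g(A+E)$ satisfies $\tn{T-P(E)}\le\eta$ for all $\|E\|\le\delta$.

Write $x=v+w$ with $v\in V(E)$ and $w\in W(E)$. If $x$ lies in the expanding cone, then
\[
\ex{x}\le\ex{v}+r\,\co{w}\le\ex{v}+r\big(\ex{x}+r\ex{v}\big).
\]
So $\ex{v}\ge\frac12(1-r)\tn{x}$, and $\ex{T}\ge\frac12(1-r)-\eta$. If $Tx$ lies in the contracting cone, then
\[
\tn{v}=\ex{v}\le\co{v}+2\eta\tn{x}\le r\tn{v}+2\eta\tn{x}.
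\]
So $\co{T}\le\eta+2\eta/(1-r)$. For small $\eta$ the operator $T$ is dominating.
\end{proof}

The cones also bound the terms of the perturbation series of the subspace. This gives enclosures of any order.

\begin{corollary}
Let $U$ be $\kappa$-localized by $N$. For $\|E\|<\e/\kappa$, the space $V(E)$ is the graph of an operator $Y(E)\colon V(0)\to W(0)$ which is holomorphic in $E$. In the operator norm induced by $N$, the term of degree $j$ in its Taylor series is at most $(2\kappa\|E\|/\e)^j$.
\end{corollary}
\begin{proof}
By \eqref{eq:loc} we have $V(0)\cap W(E)=V(E)\cap W(0)=\{0\}$. So $PP(E)$ is invertible on $V(0)$, and we may take $Y(E)=(I-P)P(E)\big(PP(E)|_{V(0)}\big)^{-1}$. Its norm is at most $1$ for $\|E\|\le\e/(2\kappa)$. Cauchy's estimates finish the proof.
\end{proof}

An ill-conditioned simple eigenvalue cannot stay isolated under large perturbations \cite{Wi}; for groups of eigenvalues see \cite{De}. Lemma~\ref{lem:energy} gives a version of this fact in every induced norm, with no dependence on the size of the matrix.

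\begin{corollary}
Let $U$ be $\e$-isolating, of degree at most $k$, and let $|\Omega|$ be the area of $\{z\in U:s(z)<1\}$. Then
\[
\e\|P\|\le\sqrt{k|\Omega|/\pi}\le\sqrt k\,(\|A\|+\e).
\]
\end{corollary}
\begin{proof}
Multiply the formula of Lemma~\ref{lem:split}, with $E=0$, by $z$ and let $z\to\infty$. This gives $P=-\frac1\pi\int\db\chi\cdot R$, so $\e\|P\|\le\frac1\pi\int_S\mu$. Now apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy}, and let $\tau\to0$. For the second inequality, note that $s(z)<1$ implies $|z|<\|A\|+\e$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} i) also covers some interval matrices. Take a second norm $\|\cdot\|'$. Measure $E$ as an operator from $\|\cdot\|$ to $\|\cdot\|'$ and $R(z)$ in the opposite direction, and use $\|(z-A)x\|'$ in the definition of $s$. Then $s$ is still Lipschitz and $\|REu\|\le\|E\|\,\|u\|/(\e s)$, so the proof is unchanged.

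For positive numbers $\alpha_i,\beta_j$ choose $\|x\|=\sum_j\beta_j|x_j|$ and $\|y\|'=\max_i|y_i|/\alpha_i$. The ball $\|E\|<\e$ becomes the complex interval matrix whose entries are the open discs with centres $a_{ij}$ and radii $\e\alpha_i\beta_j$. If its members have no eigenvalues on $\partial U$, we obtain cones for the interval matrix with radii divided by $10\sqrt k$. We make no claim for radii which are not of this product form.
\end{remark}

\begin{example}\label{ex:jordan}
Let $J_m(\lambda)$ be the Jordan block of size $m$, and consider, in the spectral norm,
\[
A=J_m(0)\oplus J_m(1)\oplus J_m(2)\oplus J_m(3).
\]
We want to enclose the subspace belonging to the eigenvalues $0$ and $2$. No circle separates them from $1$ and $3$, so no shift of $A$ is dominating with this splitting.

The inverse of the Sylvester operator $Y\mapsto J_m(1)Y-YJ_m(0)$ sends the matrix unit $e_me_1^T$ to a matrix with an entry of modulus $\binom{2m-2}{m-1}$. So Stewart's separation is $O(\sqrt m\,4^{-m})$, and his theorem covers only errors of at most this size.

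Let $U$ be the union of the discs of radius $1/2$ around $0$ and $2$. On $\partial U$ we have $\|R\|\le\sum_{j=1}^m2^j<2^{m+1}$. Thus $U$ is $2^{-m-1}$-isolating, of degree $2m$. Construction~\ref{con} encloses both spectral subspaces for all errors with
\[
\|E\|<\frac{2^{-m}}{20\sqrt{2m}}.
\]
\end{example}

\end{document}
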